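# The Maximum Gain of Synchronized Periodic Sampling for Data Aggregation in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far periodic sampling can improve on the optimal rate allocation of Su, Gao, Yang and Cao, whose sensors sample independently. We consider long-run rates on a fixed aggregation tree without minimum-rate requirements. Suppose the sources use at most $n$ integer periods, all within a factor $\rho$, with at most $\kappa$ sources per period. We show that the largest possible improvement is exactly $\kappa G(n,\rho)$, where $G$ is an extremal quantity for sets of multiples. We prove that $G(n,\rho)\le 1+\frac12+\dots+\frac1n$, with equality for $\rho\ge n$. Our main theorem determines $G(n,\rho)$ for all $1<\rho\le n$, up to a power of $\ln\ln n$. For every fixed $\rho>1$ and large $n$,
$$G(n,\rho)=\ln n\cdot e^{-2\sqrt{\ln\ln n}}\,(\ln\ln n)^{O(1)}.$$
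For $\rho=1+e^{-\beta(\ln\ln n)^2}$ with fixed $\beta>0$, the gain grows as a positive power of $\ln n$ if and only if $\beta<1/2$. The construction also gives $n$ arithmetic progressions of length $n$ with distinct differences whose union has at most $n^2/(\ln n)^{1-o(1)}$ elements. The multiplication table gives the exponent $0.086\ldots$ in place of $1$.

**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design; G.2.1 [Discrete Mathematics]: Combinatorics

**General Terms:** Performance, Theory

**Keywords:** Data Aggregation, Rate Allocation, Periodic Sampling, Sets of Multiples

## 1. INTRODUCTION

An aggregation node merges readings that carry the same timestamp, so its load depends on how often its sources sample simultaneously. Su, Gao, Yang and Cao [1] optimize source rates under independent sampling. In their Section 8.2 they propose the same model as an approximation for periodic sampling. They observe that synchronized periods with a common divisor save bandwidth, and give a rule that recovers some of the saving. This leaves a question: *how much can any choice of periods and offsets improve on the optimum of the probabilistic model?*

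Sources with equal periods can be merged perfectly, which saves a factor equal to their number. The substance of the question lies in unequal periods, particularly when fairness keeps the rates close together. Two difficulties arise.

**Challenge I:** The load depends on the arithmetic of the periods. Synchronized sources with periods 10, 12 and 15 generate packets at total rate $0.25$. The probabilistic model predicts an aggregated rate of $0.23$, and the true rate is $0.20$. For periods 11, 13 and 15 the prediction is exact. The natural large example, periods $n+1,\dots,2n$, saves a factor of only $(\ln n)^{0.086\ldots+o(1)}$ [2], which turns out to be far from the best.

**Challenge II:** A lower bound on the load must cover all sets of $n$ periods, however large they are and however many prime factors they have. Compressing such a set into a simpler one changes the ratios between periods, and these ratios are what fairness restricts.

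We address both difficulties. We first show that the best network-wide improvement equals $\kappa G(n,\rho)$, and that $G$ is at most the $n$th harmonic number. We then construct periods with a prescribed number of prime factors at every scale, and prove that no periods do better by more than a power of $\ln\ln n$. Thus, for large $n$, distinct rates within one percent of each other already allow a gain of $(\ln n)^{1-o(1)}$. On such rates, applying the rule of [1] to disjoint groups gains at most one percent.

Section 2 reviews earlier work. Sections 3 and 4 give the model and reduce the network question to the study of $G$. Sections 5 and 6 treat unrestricted and fair rates, respectively. Section 7 derives consequences, and Section 8 concludes.

## 2. RELATED WORK

We review the networking and number-theoretic background in turn.

The formulation in [1] applies network utility maximization [3] to aggregation trees. Its guarantees compare an algorithm with the optimum of the probabilistic model. They do not compare that optimum with periodic sampling.

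The timestamps of synchronized periodic sources form a *set of multiples*. The Heilbronn–Rohrbach inequality says that its density is at most the probabilistic prediction, and Rogers' theorem says that no offsets give a smaller density than synchronization; see [4, Chapter V]. Tenenbaum [5] and Ford [2] studied periods that fill an interval. In particular, the multiples of $n+1,\dots,2n$ have density of order $(\ln n)^{-\delta}(\ln\ln n)^{-3/2}$, where $\delta=1-(1+\ln\ln2)/\ln2=0.086\ldots$ [2]. For arbitrary distinct differences, Gilboa and Pinchasi [6] proved that $n$ progressions of length $n$ cover at least $c(\varepsilon)n^{2-\varepsilon}$ points. Their example of a small union is the multiplication table.

For densities, an $O(\ln n)$ bound on the gain can be obtained from the classical device of using cofactors without small primes, as in Erdős [7]. Our contributions are the exact unrestricted value and, principally, the dependence on $\rho$. We know of no earlier determination of either. Selecting integers by their number of prime factors goes back to Erdős and is used for related extremal problems by Ford [8] and Tao [9]. Our shifting step adapts the compression method for sumsets [10].

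## 3. SYSTEM MODEL

### 3.1 Aggregation Model

As in [1], sources are the leaves of a tree rooted at the sink, and time is divided into subslots. A link carries one packet for every subslot in which some source below it samples. Rates are measured in packets per subslot.

A vector of link loads is *supportable* if it is coordinatewise at most some vector in the capacity region $\Pi$. We allow any $\Pi$, so upper bounds on rates can be included in it. We set the minimum-rate requirements of [1] to zero. Under *node-exclusive interference*, links sharing a node cannot be active together.

### 3.2 Probabilistic and Periodic Rate Models

Problem $\mathbf P$ of [1] maximizes the total utility of the sources over supportable flow rates $x$, subject to
$$x_f\ \ge\ 1-\prod_{g\in C(f)}(1-x_g)\tag{1}$$
for each aggregation flow $f$ with children $C(f)$.

**Definition 1. Periodic Plan.** Each source $f$ has a positive integer period $a_f$ and an integer offset $o_f$, and samples at the times congruent to $o_f$ modulo $a_f$. The load of a link is the density of the union of the progressions below it. The plan is *feasible* if these loads are supportable. It has *type* $(\kappa,n,\rho)$ if it uses at most $n$ periods, each for at most $\kappa$ sources, and the largest period is at most $\rho$ times the smallest.

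## 4. PROBLEM FORMULATION

### 4.1 Terminology

For a finite set $A$ of positive integers, let $S(A)=\sum_{a\in A}1/a$, and let $d(A)$ be the density of the integers divisible by some member of $A$. The *spread* of $A$ is $\max A/\min A$. We define the *synchronization gain*
$$G(n,\rho)=\sup\Big\{\frac{S(A)}{d(A)}:\ 1\le|A|\le n,\ \ \max A\le\rho\min A\Big\}.$$
Multiplying all periods by one integer changes neither the ratio nor the spread.

We use Rogers' theorem [4] in the following form: for any integers $o_a$, the set $\bigcup_{a\in A}(o_a+a\mathbb Z)$ has density at least $d(A)$.

### 4.2 The Network-Wide Improvement

**Theorem 1.** (a) On any tree and for any $\Pi$, dividing the source rates of a feasible plan of type $(\kappa,n,\rho)$ by $\kappa G(n,\rho)$ gives source rates feasible for $\mathbf P$.

(b) For every $0<\Gamma<\kappa G(n,\rho)$, some tree of depth two with node-exclusive interference has a feasible plan of this type whose total source rate exceeds $\Gamma$ times that of every feasible point of $\mathbf P$.

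PROOF. (a) Give source $f$ the rate $1/(\kappa Ga_f)$, and take equality in (1). Let $A_l$ be the set of periods below link $l$. The rate on $l$ is at most the sum of the source rates below it, which is at most $S(A_l)/G\le d(A_l)$. By Rogers' theorem, this is at most the plan's load on $l$.

(b) Choose an admissible $A$ with $\kappa S(A)/d(A)>\Gamma$, and multiply it by a large integer, so that $S=S(A)$ and $d=d(A)$ tend to zero. Attach $\kappa$ synchronized sources of each period to a relay by links of capacity $1/2$. Connect the relay to the sink with capacity $\mu=d/(1-2\kappa S)$.

The plan uses a fraction $2\kappa S+d/\mu=1$ of the time, so it is feasible. Its total source rate is $\kappa S$. In $\mathbf P$, the source rates satisfy $1-\prod_f(1-x_f)\le\mu$. Hence $\sum_fx_f\le-\ln(1-\mu)=(1+o(1))d$. □

For utilities $w_f\ln x_f$, part (a) bounds the improvement over the optimum of $\mathbf P$ by $(\sum_fw_f)\ln(\kappa G)$. This is also sharp. In (b), take $w_f=1/a_f$. Jensen's inequality gives $\sum_fw_f\ln(x_f/w_f)<-(\sum_fw_f)\ln\Gamma$.

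## 5. UNRESTRICTED RATES

Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 2.** Every set $A$ of at most $n$ positive integers satisfies $S(A)\le H_n\,d(A)$. Consequently $G(n,\rho)\le H_n$, with equality for $\rho\ge n$.

PROOF. For a finite set $Q$ of primes, call a positive integer a $Q$-number if all its prime factors lie in $Q$. Let $h_Q(n)$ be the largest value of $S$ on a set of at most $n$ such numbers. Since $h_Q(n)\le H_n$, it suffices to prove $S(A)\le h_Q(|A|)d(A)$ for sets of $Q$-numbers. We use induction on $|Q|$. The case $Q=\emptyset$ is immediate.

Take $p\in Q$ and put $Q'=Q\setminus\{p\}$. Write $A=\bigcup_{j\ge0}p^jA_j$, where each $A_j$ consists of $Q'$-numbers. Let
$$d_j=d(A_0\cup\dots\cup A_j),\qquad d_{-1}=0,\qquad \delta_j=d_j-d_{j-1}\ge0.$$
Conditioning on the exact power of $p$ dividing an integer, the Chinese remainder theorem gives
$$d(A)=\sum_{j\ge0}(1-1/p)p^{-j}d_j=\sum_{i\ge0}p^{-i}\delta_i.$$
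By induction and $d(A_j)\le d_j$,
$$S(A)\le\sum_jp^{-j}h_{Q'}(|A_j|)\,d_j=\sum_ip^{-i}\delta_i\sum_{j\ge i}p^{-(j-i)}h_{Q'}(|A_j|).$$
Let $T_j$ be a set attaining $h_{Q'}(|A_j|)$. The inner sum equals $S(\bigcup_{j\ge i}p^{j-i}T_j)$, which is at most $h_Q(|A|)$. This completes the induction. The set $\{1,\dots,n\}$ gives equality in the theorem. □

## 6. FAIR RATES

We now take the spread into account. For $1<\rho\le n$, define
$$L=\ln\ln n,\qquad \Lambda=\ln\frac{\ln n}{\ln\rho},\qquad Z(\theta)=\int_0^Le^{-\theta x}\,dx,$$
$$I=I(n,\rho)=\sup_{0<\theta\le1}\{L-Z(\theta)-\theta\Lambda\}.$$
We have $0\le I\le L$. Also $I=0$ when $\Lambda\ge L^2/2$, because $L-Z(\theta)\le\theta L^2/2$.

**Theorem 3.** There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $1<\rho\le n$,
$$L^{-C}e^{I}\ \le\ G(n,\rho)\ \le\ L^{C}e^{I}.$$

The proof occupies this section. Throughout, $n$ is sufficiently large and implied constants are absolute. We may assume $\Lambda\le L^2$: beyond this point $I=0$, while $G\ge1$ and $G$ is nondecreasing in $\rho$.

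### 6.1 Blocks of Primes

We use four standard results.

- **Mertens' theorem** [11]. For a constant $M$ and $Y\ge2$, we have $\sum_{p\le Y}1/p=\ln\ln Y+M+O(1/\ln Y)$.
- **Upper-bound sieve** [12, Theorem 2.2]. If $Q$ is a set of primes at most $Y$, then $O(Y\prod_{p\in Q}(1-1/p))$ integers in $[1,Y]$ have no prime factor in $Q$.
- **Brun–Titchmarsh inequality** [13]. For $Y>0$ and $y>1$, the interval $(Y,Y+y]$ contains at most $2y/\ln y$ primes.
- **Berry–Esseen inequality** [14]. For independent centered variables $X_j$ with total variance $s^2>0$, the distribution function of $\sum X_j/s$ is uniformly within $\sum\mathbb E|X_j|^3/s^3$ of the standard normal one.

The index $i$ always ranges over the integers in $[10\ln L,\ L-10\ln L]$. Let $P_i=\exp(e^{L-i-1})$. The *block* $B_i$ is the set of primes in $(P_i,P_i^{\,e}]$, and $B=\bigcup_iB_i$. Then
$$P_i\ge e^{L^9},\qquad \max B\le n^{L^{-10}},\qquad \lambda_i:=S(B_i)=1+O(L^{-9}).\tag{2}$$
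In particular, $\sum_i\lambda_i=L+O(\ln L)$.

Put $Z_1(\theta)=\int_0^Lxe^{-\theta x}dx$. For $0<\theta\le1$, $|s|\le2\ln L$ and any coefficients $\lambda_i'=1+O(L^{-9})$,
$$\begin{aligned}\sum_i\lambda_i'e^{-\theta(i+s)}&=Z(\theta)+O(\ln L),\\ \sum_i\lambda_i'(i+s)e^{-\theta(i+s)}&=Z_1(\theta)+O(\theta^{-1}\ln L).\end{aligned}\tag{3}$$
Indeed, the points $i+s$ have unit spacing and span $[0,L]$ except for end intervals of length $O(\ln L)$. The integrands are unimodal and bounded by $1$ and $1/\theta$, respectively.

### 6.2 The Construction

The following statement gives the lower bound in Theorem 3 on letting $X\to\infty$. It also shows that the gain appears within $n^2$ subslots.

**Theorem 4.** For large $n$ and $1<\rho\le n$, there is a nonempty $A\subseteq\{1,\dots,n\}$ of spread at most $\rho$ such that, for every $X\ge n\max A$, at most $X\,S(A)\,e^{-I}L^{O(1)}$ integers in $[1,X]$ have a divisor in $A$.

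PROOF. If $\Lambda>L^2$, a singleton suffices. Otherwise, let $t_i=\lfloor e^i/L\rfloor$. For a vector $j=(j_i)$ of nonnegative integers, let $\mathcal R_j$ consist of the squarefree products of primes of $B$ with exactly $t_i+j_i$ factors from each $B_i$.

The set $\mathcal R_0$ is nonempty, since $|B_i|\ge\lambda_iP_i>t_i$. Its members satisfy $\ln a\le\sum_it_ie^{L-i}\le\ln n$. Cover $[1,n]$ by $\lceil e^\Lambda\rceil$ intervals of the form $[N,\rho N]$. One of them meets $\mathcal R_0$ in a set $A$ with
$$S(\mathcal R_0)\le2e^\Lambda S(A).$$
This is our set of periods. Let $\mathcal R_j'$ consist of the members of $\mathcal R_j$ with a divisor in $A$, and put $z(j)=\sum_ij_i(i-2\ln L)$. We give two estimates.

First, let $E_t$ be the reciprocal sum of the products of $t$ distinct primes from $B_i$. Then $(t+1)E_{t+1}\le\lambda_iE_t$. Since $t_i+1>e^i/L$,
$$S(\mathcal R_j)\le S(\mathcal R_0)\,e^{-z(j)}\prod_i(\lambda_i/L)^{j_i}.$$
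The products on the right sum over $j$ to $\prod_i(1-\lambda_i/L)^{-1}=O(1)$. Therefore, for every $y$,
$$\sum_{z(j)>y}S(\mathcal R_j)=O\big(e^{\Lambda-y}S(A)\big).\tag{4}$$

Second, $S(\mathcal R_j')\le S(A)\prod_i\lambda_i^{j_i}/j_i!$. Inserting the factor $e^{\theta(\Lambda-z(j))}$ gives
$$\sum_{z(j)\le\Lambda}S(\mathcal R_j')\le S(A)\exp\Big(\theta\Lambda+\sum_i\lambda_ie^{-\theta(i-2\ln L)}\Big).$$
Apply (3), optimize over $\theta$, and add (4) with $y=\Lambda$. We obtain
$$\sum_jS(\mathcal R_j')\le S(A)\,e^{L-I}L^{O(1)}.\tag{5}$$

Now let $m\le X$ have a divisor in $A$, and let $r$ be the product of the primes of $B$ dividing $m$. Then $r\in\mathcal R_j'$ for some $j$. Each $r$ accounts for at most $X/r$ integers. By (4), the cases with $z(j)>\Lambda+L$ contribute $O(Xe^{-L}S(A))$, which is within the claimed bound.

In the remaining cases $\sum_ij_i\le2L^2$, so (2) gives $r\le\sqrt n\max A$. Hence $X/r\ge\sqrt n\ge\max B$. Also $\sum_{p\mid r}1/p\le1$, since $r\le n^2$ and its prime factors exceed $e^{L^9}$. The integer $m/r$ has no prime factor in $\{p\in B:p\nmid r\}$. By the sieve, there are at most $(X/r)e^{-L}L^{O(1)}$ choices for it. Summing over $r$ with (5) proves the theorem. □

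### 6.3 Shifting with Labels

For the upper bound, fix a nonempty $A$ with $|A|\le n$ and spread at most $\rho$. We will find a set $K$ for which the product set $AK$ has a large reciprocal sum. Theorem 2, applied to $AK$, will then bound $d(A)$ from below.

Put $W=\ln\rho=e^{L-\Lambda}$ and $\eta=e^{-2L^2}$, so that $\eta\le W$. A prime $p\in B_i$ has *level* $\sigma(p)=\lfloor\ln p/\eta\rfloor$ and *cost* $c(p)=i+2\ln L$. Both extend additively to products of primes of $B$.

A *class* consists of all primes with a given level in a given block. In each class of $B_i$, the smallest $R_i=\lceil\sqrt{P_i}\rceil$ primes are *reserved* (all of them, if there are fewer). The others are *free*. We need two facts.

**(F1)** The free primes of $B_i$ have reciprocal sum $1+O(L^{-9})$. Indeed, the block has $O(e^L/\eta)$ classes, and the reserved primes of each contribute at most $2P_i^{-1/2}$.

**(F2)** Each class of $B_i$ has reciprocal sum $O(\eta e^{i-L})$. Indeed, it lies in an interval $(Y,Y+2\eta Y]$ with $Y\ge P_i$. Since $2\eta Y\ge\sqrt Y$, Brun–Titchmarsh bounds the sum by $8\eta/\ln P_i$.

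Let $K$ consist of the products of at most $L^2$ primes of $B$, with repetition allowed. By (2), $K\subseteq[1,n]$.

We record the size of each period in a label that shifting will not change. Multiply pairs by the rule $(m,u)(m',u')=(mm',u+u')$, and define
$$\hat A=\{(a,\lfloor\ln a/\eta\rfloor):a\in A\},\qquad \hat K=\{(k,\sigma(k)):k\in K\}.$$
The *weight* of a finite set $V$ of pairs is $\omega(V)=\sum_{(m,u)\in V}e^{-\eta u}$.

Every $(m,u)\in\hat A\hat K$ satisfies $\eta u\le\ln m<\eta(u+L^2+1)$. Thus each $m$ has at most $L^2+2$ labels, each of weight at most $2/m$. It follows that
$$\omega(\hat A)\ge S(A),\qquad \omega(\hat A\hat K)\le3L^2S(AK).\tag{6}$$

**Lemma 1.** There is a set $D$ of pairs with the same multiset of labels as $\hat A$ such that $\omega(D\hat K)\le\omega(\hat A\hat K)$ and, for every $(a,u)\in D$ and every $i$, at most $11e^i$ free primes of $B_i$ divide $a$.

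PROOF. Fix primes $q<p$ in one class. A *line* is a set $\{(mp^jq^{s-j},u):0\le j\le s\}$ with $m$ coprime to $pq$, ordered by $j$. Lines partition all pairs, and the product of two lines is a line. The set $\hat K$ is a union of whole lines.

To *shift* a set $V$, replace its intersection with each line by the initial segment of equal size. Call the result $V'$. Suppose $V$ has $t\ge1$ points on a line $\ell$, and $\ell'\subseteq\hat K$ is a line with $s+1$ points. Then $(V\cap\ell)\ell'$ has at least $t+s$ points, whereas $(V'\cap\ell)\ell'$ is an initial segment with exactly $t+s$ points.

On any line, $V'\hat K$ is a union of such initial segments, and so equals the longest of them. It therefore has no more points there than $V\hat K$. Labels are constant on lines, so $\omega(V'\hat K)\le\omega(V\hat K)$.

Each nontrivial shift preserves the labels and lowers the sum of the first coordinates. Starting from $\hat A$, we thus reach a set $D$ fixed by all shifts. If $(a,u)\in D$, $p\mid a$, and $q<p$ are in one class, then $(aq/p,u)\in D$.

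Suppose that such an $a$ has $T=\lceil11e^i\rceil$ distinct free prime factors in $B_i$. Each can be replaced by any of the $R_i$ reserved primes of its class. Since $T\le\sqrt{R_i}$,
$$|D|\ge R_i^T/T!\ge R_i^{T/2}\ge P_i^{T/4}\ge n^{11/(4e)}>n.$$
This contradicts $|D|=|A|$. □

### 6.4 Collision Analysis

For $20\ln L\le b\le\Lambda$, let $F_b$ consist of the squarefree products $k$ of free primes such that
$$c(p)\le b\ \text{ for all }p\mid k,\qquad c(k)\le\Lambda-b.$$
This set is closed under taking divisors, and it is contained in $K$.

**Lemma 2.** $S(AK)\ge S(A)S(F_b)/(6L^2)$.

PROOF. Take $D$ from Lemma 1 and fix $(a,u)\in D$. Call $k\in F_b$ *bad* if
$$(ak,\ u+\sigma(k))=(a'k',\ u'+\sigma(k'))$$
for some $(a',u')\in D$ and some $k'\in F_b$ with $k'\ne k$. We show that the bad $k$ have reciprocal sum at most $S(F_b)/2$.

Labels in $D$ differ by at most $W/\eta+1\le\Delta:=2W/\eta$. Write $k=gv$ and $k'=gv'$, where $g=\gcd(k,k')$. Then
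$$v'\mid a,\qquad |\sigma(v)-\sigma(v')|\le\Delta.$$

Suppose $v=1$. Then some prime $p\mid v'$ has $\ln p<\eta(\Delta+1)\le3W$. However, its block index satisfies $i\le c(p)\le\Lambda-20\ln L$, so $\ln p>e^{L-i-1}\ge L^{20}W/e$. This is a contradiction.

We may therefore choose a prime $p\mid v$ and write $k=pk_0$, where $k_0\in F_b$ and $g\mid k_0$. Fix $k_0$. The number $v'$ is a squarefree product of free primes dividing $a$, and $c(g)+c(v')\le\Lambda-b$. By Lemma 1, the number of possible pairs $(g,v')$ is at most
$$\sum_{g,v'}e^{\Lambda-b-c(g)-c(v')}\le e^{\Lambda-b}(1+L^{-12})^{L^2}\exp\Big(\sum_i\frac{11}{L^2}\Big)\le2e^{\Lambda-b}.$$

Once $k_0$, $g$ and $v'$ are fixed, $\sigma(p)$ lies within $\Delta$ of $\sigma(gv')-\sigma(k_0)$. By (F2), the possible primes $p$ have reciprocal sum
$$\sum_{i\le b-2\ln L}O(\Delta\eta e^{i-L})=O(e^{b-\Lambda}L^{-2}).$$
Multiplying these bounds and summing $1/k_0$, we find that the bad $k$ have reciprocal sum $O(L^{-2})S(F_b)\le S(F_b)/2$.

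As $(a,u)$ ranges over $D$ and $k$ ranges over the elements that are not bad for it, the products are distinct. Each has weight at least $e^{-\eta u}/k$. Hence $\omega(D\hat K)\ge\omega(D)S(F_b)/2$. Since $\omega(D)=\omega(\hat A)$, Lemma 1 and (6) finish the proof. □

### 6.5 The Upper Bound

It remains to choose $b$. We do this by exponential tilting.

**Lemma 3.** There is an absolute constant $C_0$ such that, if $C_0\ln L\le\Lambda\le L^2$, some $b\in[20\ln L,\Lambda]$ satisfies $S(F_b)\ge e^{L-I}L^{-O(1)}$.

PROOF. For $0<\theta\le1$, put $b=b(\theta)=20\ln L/\theta$. For each free prime of cost at most $b$, let $\xi_p=e^{-\theta c(p)}/p$. Form a random product $\mathbf k$ by including these primes independently, with probabilities $\xi_p/(1+\xi_p)$. Writing $\Xi=\prod_p(1+\xi_p)$, each possible value $k$ satisfies
$$1/k=\Xi\,e^{\theta c(k)}\Pr(\mathbf k=k).\tag{7}$$

Primes of cost above $b$ have $e^{-\theta c(p)}<L^{-20}$, and every $\xi_p$ is below $e^{-L^9}$. Therefore (F1) and (3) give
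$$\ln\Xi=Z(\theta)+O(\ln L),\qquad |\mathbb E\,c(\mathbf k)-Z_1(\theta)|\le C_1b$$
for an absolute constant $C_1$.

The function $Z_1(\theta)+(C_1+11)b(\theta)$ is continuous. At $\theta=L^{-2}$ it exceeds $L^2$. At $\theta=1$ it is at most $C_0\ln L$ for a suitable $C_0$. Choose $\theta$ at which it equals $\Lambda$. Then $20\ln L\le b\le\Lambda$.

Let $\mathcal E$ be the event $|c(\mathbf k)-\mathbb E\,c(\mathbf k)|\le10b$. On this event,
$$\Lambda-(2C_1+21)b\ \le\ c(\mathbf k)\ \le\ \Lambda-b.$$
In particular, $\mathbf k\in F_b$ and $e^{\theta c(\mathbf k)}\ge e^{\theta\Lambda}L^{-O(1)}$.

The variable $c(\mathbf k)$ is a sum of independent variables in $[0,b]$, with variance $s^2\le\sum_{p\in B}c(p)^2/p\le2L^3$. If $s\le7b$, Chebyshev's inequality gives $\Pr(\mathcal E)\ge1/2$. If $s>7b$, the Berry–Esseen error is at most $b/s$. The normal density exceeds $0.14$ on $[-10/7,10/7]$, so $\Pr(\mathcal E)\ge2.8b/s-2b/s$. In both cases $\Pr(\mathcal E)\ge L^{-2}$.

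Summing (7) over $\mathcal E$ gives
$$S(F_b)\ge e^{Z(\theta)+\theta\Lambda}L^{-O(1)}\ge e^{L-I}L^{-O(1)}.\qquad\square$$

PROOF OF THEOREM 3. The lower bound follows from Theorem 4. If $\Lambda<C_0\ln L$, taking $\theta=1$ shows that $I\ge L-O(\ln L)$, and Theorem 2 gives the upper bound.

Otherwise, take $b$ from Lemma 3. Every multiple of a member of $AK$ is a multiple of a member of $A$, and $|AK|\le n^2$. Theorem 2 and Lemmas 2 and 3 give
$$d(A)\ge d(AK)\ge\frac{S(AK)}{3e^L}\ge\frac{S(A)S(F_b)}{18L^2e^L}\ge S(A)\,e^{-I}L^{-O(1)}.\qquad\square$$

## 7. DISCUSSIONS

### 7.1 Fixed and Vanishing Spreads

**Corollary 1.** (a) For fixed $\rho>1$ and $n\to\infty$, we have $G(n,\rho)=\ln n\cdot e^{-2\sqrt L}L^{O(1)}$.

(b) For fixed $\beta>0$ and $\rho=1+e^{-\beta L^2}$, we have $G(n,\rho)=(\ln n)^{\gamma(\beta)+o(1)}$, where
$$\gamma(\beta)=\sup_{\tau>0}\Big\{1-\frac{1-e^{-\tau}}{\tau}-\beta\tau\Big\}.$$
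The exponent is positive exactly when $\beta<1/2$. For $\beta\ge1/2$, we have $G(n,\rho)\le L^{O(1)}$.

PROOF. (a) Here $\Lambda-L$ is constant and $Z(\theta)=(1-e^{-\theta L})/\theta$. The choice $\theta=\Lambda^{-1/2}$ gives $I\ge L-2\sqrt\Lambda$. If $\theta\ge(\ln L)/L$, then
$$Z(\theta)+\theta\Lambda\ge1/\theta-1+\theta\Lambda\ge2\sqrt\Lambda-1.$$
For smaller $\theta$, monotonicity gives $Z(\theta)\ge L/\ln L-1\ge2\sqrt\Lambda$. Thus $I=L-2\sqrt L+O(1)$.

(b) Here $\Lambda=\beta L^2+L+o(1)$. Substitute $\tau=\theta L$ in the definition of $I$. Values $\tau>2/\beta$ give a negative expression, so $I/L\to\gamma(\beta)$. The function $1-(1-e^{-\tau})/\tau$ is at most $\tau/2$ and is asymptotic to $\tau/2$ as $\tau\to0$. This gives the threshold. For $\beta\ge1/2$ we have $\Lambda\ge L^2/2$, so $I=0$. □

### 7.2 The Common-Divisor Rule

The rule in [1] replaces a group of sources, whose periods $a$ have greatest common divisor $\alpha$, by a virtual flow of rate
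$$\alpha^{-1}\Big(1-\prod_a(1-\alpha/a)\Big).$$
It then applies (1) to the resulting flows.

**Proposition 1.** For distinct periods of spread at most $\rho$, applying this rule to disjoint groups lowers the right side of (1) by a factor of at most $\rho$.

PROOF. Let a group have periods $\alpha b_1<\dots<\alpha b_s$. Then $s-1\le(\rho-1)b_1$. For independent events $E_j$ of probabilities $1/b_j$, Jensen's inequality gives
$$\Pr\Big(\bigcup_jE_j\Big)=\sum_j\frac1{b_j}\,\mathbb E\,\frac1{1+\sum_{h\ne j}\mathbf 1_{E_h}}\ \ge\ \frac1\rho\sum_j\frac1{b_j}.$$
The virtual rate of group $g$ is therefore at least $y_g/\rho$, where $y_g$ is the value of the product formula for that group. Since $1-\prod_g(1-ty_g)$ is concave in $t\in[0,1]$ and vanishes at zero, the claim follows. □

For fixed $\rho$, the rule thus recovers a bounded factor, while the attainable gain is $(\ln n)^{1-o(1)}$.

### 7.3 Finitely Many Samples

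Gilboa and Pinchasi [6] write $u_n(n)$ for the smallest size of a union of $n$ progressions of length $n$ with distinct differences. Their upper bound is $O(n^2(\ln n)^{-\delta}(\ln\ln n)^{-3/2})$. Our construction improves it.

**Corollary 2.** For large $n$,
$$u_n(n)\le\frac{n^2}{\ln n}\,e^{2\sqrt{\ln\ln n}}(\ln\ln n)^{O(1)}.$$

PROOF. Apply Theorem 4 with $\rho=2$ and $X=n\max A$. The progressions $\{a,2a,\dots,na\}$, for $a\in A$, cover at most $2n|A|e^{-I}L^{O(1)}$ integers. The dilates $3^sA$ are pairwise disjoint. Take $\lceil n/|A|\rceil\le2n/|A|$ of them, and keep $n$ of the resulting progressions. Their union has at most $4n^2e^{-I}L^{O(1)}$ elements, where $I=L-2\sqrt L+O(1)$. □

### 7.4 Scope of the Results

Theorems 1 and 2 hold at every network size. For example, with at most 1000 sources of distinct periods, no plan improves on $\mathbf P$ by more than the factor $H_{1000}<7.5$. Theorems 3 and 4 are asymptotic and give no useful numerical estimate at practical sizes. The power of $\ln\ln n$ in Theorem 3 is undetermined. In particular, we have not shown that $G$ tends to $1$ when $\beta>1/2$.

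## 8. CONCLUSIONS

The improvement that periodic sampling offers over the probabilistic rate model is the product of two factors: the multiplicity $\kappa$ of equal periods and the arithmetic gain $G(n,\rho)$. We determined the second factor exactly for unrestricted spread, and up to a power of $\ln\ln n$ for every smaller spread. Any fixed spread above one retains a gain of $(\ln n)^{1-o(1)}$. The power of $\ln n$ disappears only when the rates agree to relative precision $\exp(-(\frac12+o(1))(\ln\ln n)^2)$.

## 9. REFERENCES

[1] L. Su, Y. Gao, Y. Yang, and G. Cao, "Towards optimal rate allocation for data aggregation in wireless sensor networks," in *MobiHoc*, 2011.

[2] K. Ford, "The distribution of integers with a divisor in a given interval," *Annals of Mathematics*, vol. 168, pp. 367–433, 2008.

[3] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, vol. 49, 1998.

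[4] H. Halberstam and K. F. Roth, *Sequences*. Oxford University Press, 1966.

[5] G. Tenenbaum, "Sur la probabilité qu'un entier possède un diviseur dans un intervalle donné," *Compositio Mathematica*, vol. 51, 1984.

[6] S. Gilboa and R. Pinchasi, "On the union of arithmetic progressions," *SIAM Journal on Discrete Mathematics*, vol. 28, 2014. arXiv:1310.4348.

[7] P. Erdős, "Note on sequences of integers no one of which is divisible by any other," *Journal of the London Mathematical Society*, vol. 10, 1935.

[8] K. Ford, "Extremal properties of product sets," arXiv:1803.10307, 2018.

[9] T. Tao, "Dense sets of natural numbers with unusually large least common multiples," arXiv:2407.04226, 2024.

[10] B. Bollobás and I. Leader, "Sums in the grid," *Discrete Mathematics*, vol. 162, 1996.

[11] H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory*. Cambridge University Press, 2007.

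[12] H. Halberstam and H.-E. Richert, *Sieve Methods*. Academic Press, 1974.

[13] H. L. Montgomery and R. C. Vaughan, "The large sieve," *Mathematika*, vol. 20, 1973.

[14] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, vol. 82, 2010.
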